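# A short proof of directional false discovery rate control in Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nezakati and Pircalabelu (2023) showed that thresholding the debiased graphical Lasso asymptotically controls the directional false discovery rate and proportion. We give a short proof of their theorem. Every false sign forces two exactly Gaussian variables to be large, and one Efron–Stein inequality, applied twice, bounds the variance of the number of pairs where this happens. No moderate deviation theorem or bivariate tail estimate is needed. The two conditions on the number of highly correlated pairs of nodes and the polynomial bound on the dimension turn out to be unnecessary. The same argument covers the distributed estimator.

**Keywords:** Directional false discovery rate, Gaussian graphical models, debiased estimator, distributed estimator, Efron–Stein inequality.

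## 1. Introduction

In a Gaussian graphical model (GGM), the edges are the non-zero off-diagonal entries of the precision matrix, and the signs of these entries determine the direction of the conditional dependence. A procedure that reports signed edges can err by reporting an absent edge or by reporting the wrong sign. The directional false discovery rate (FDR) counts both errors.

Liu (2013) established asymptotic FDR control in GGMs through Cramér-type moderate deviations and joint tail bounds for pairs of test statistics (Lemmas 6.1 and 6.2 there). Javanmard and Javadi (2019) used these lemmas to control the directional FDR in linear regression, with the threshold studied below. Nezakati and Pircalabelu (2023), hereafter NP, carried that approach over to the debiased graphical Lasso of Janková and van de Geer (2015). Their main result, Theorem 2, concerns the full sample, and their Theorem 5 extends it to distributed data. All these proofs sort pairs of statistics by the size of their correlation and bound each class separately. Recent work, such as Deb et al. (2026), still refers to Liu (2013) for this step, and we know of no other proof of NP's theorem.

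In this paper, we avoid pairs of statistics altogether. We dominate the number of false signs by a count whose terms at any one node are functions of the coordinates of a well-conditioned Gaussian vector. An Efron–Stein inequality bounds the contribution of each node, and the same inequality then combines the nodes.

The tools are known. The Gaussian variables come from the regression decomposition of a Wishart matrix (Bartlett, 1933). The variance inequality is a form of the spectral gap bound for the Gaussian Gibbs sampler (Amit, 1996; see also Ascolani et al., 2024, and Caputo and Salez, 2024), and we prove it in a few lines. The last step, Chebyshev's inequality on a grid followed by two cases for the threshold, follows Liu (2013) and Javanmard and Javadi (2019), with a standard geometric grid. Our contribution is the dominating count and its variance bound. No lemma of NP or of Liu (2013) is used.

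Section 2 fixes notation, and Section 3 recalls the estimator. Section 4 states the results, and Section 5 concludes. The assumptions are in Appendix A and the proofs in Appendices B and C.

## 2. Preliminaries and notation

The rows of the $n\times p$ matrix $X$ are independent $\mathcal N(0,\Sigma)$ vectors, and $\Theta=\Sigma^{-1}$. Let $d$ be the maximal node degree, taken to be $1$ for the empty graph. By assumption (A2) of Appendix A, the eigenvalues of $\Theta$ lie in $[1/\Lambda,\Lambda]$. Hence $\sigma_{ab}^2=\Theta_{aa}\Theta_{bb}+\Theta_{ab}^2$ satisfies
$$1/\Lambda\le\sqrt{\Theta_{aa}\Theta_{bb}}\le\sigma_{ab}\le\sqrt2\,\Lambda. \tag{1}$$

For a selected set $\hat S$ of pairs $a<b$ with reported signs $\widehat{\rm sign}_{ab}\in\{-1,1\}$, and with ${\rm sign}(0)=0$, put
$${\rm FDP}_{\rm dir}=\frac{\#\{(a,b)\in\hat S:\ \widehat{\rm sign}_{ab}\ne{\rm sign}(\Theta_{ab})\}}{\#\hat S\vee1},\qquad {\rm FDR}_{\rm dir}=\mathbb E[{\rm FDP}_{\rm dir}].$$

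Limits are taken as $n,p\to\infty$, and $C$ is a constant that may change from line to line. We write $\|A\|_\infty$ for the largest absolute entry of a matrix, $|||A|||_\infty$ for its largest absolute row sum and $\|A\|_{\rm op}$ for its spectral norm.

With $p_1=p(p-1)/2$ and $\Phi$ the standard normal distribution function, set
$$G(t)=2(1-\Phi(t)),\quad \mu(t)=p_1G(t),\quad t_p=\sqrt{2\log p_1-2\log\log p_1},\quad \bar t=\sqrt{2\log p_1}.$$
The usual estimates of Mills' ratio give
$$\mu(t_p)\sim\sqrt{\frac{\log p_1}{\pi}}\to\infty,\qquad \mu(\bar t)\sim\frac1{\sqrt{\pi\log p_1}}\to0,\qquad -\frac{\mu'(t)}{\mu(t)}\le1+t\quad(t\ge0). \tag{2}$$

## 3. The debiased graphical Lasso

Let $\hat\Sigma=X^\top X/n$. The graphical Lasso $\hat\Theta$ minimizes ${\rm trace}(\hat\Sigma A)-\log\det A+\lambda\sum_{a\ne b}|A_{ab}|$ over positive definite $A$, where $\lambda\asymp\sqrt{\log(p)/n}$. The debiased estimator, its variance estimate and its linearization are
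$$\hat\Theta^d=2\hat\Theta-\hat\Theta\hat\Sigma\hat\Theta,\qquad \hat\sigma_{ab}^2=\hat\Theta_{aa}\hat\Theta_{bb}+\hat\Theta_{ab}^2,\qquad M=2\Theta-\Theta\hat\Sigma\Theta.$$

We quote two estimation results from Ravikumar et al. (2011): their Lemma 1 with a union bound, and their Theorem 1. For fixed $\tau>2$ and large $n$, each holds with probability at least $1-p^{2-\tau}$.

- **(F1)** If $\log p=o(n)$, the sample covariance of $n$ i.i.d. centered Gaussian vectors in $\mathbb R^p$, with coordinate variances at most $\Lambda$, is entrywise within $C\sqrt{\log(p)/n}$ of its mean.
- **(F2)** In the setting of Appendix A, $\Delta=\hat\Theta-\Theta$ vanishes wherever $\Theta$ does, and $\|\Delta\|_\infty\le C\lambda$.

Suppose also that $d\lambda\to0$. On these events, $|||\Delta|||_\infty\le Cd\lambda$, and both $|||\Theta|||_\infty$ and $|||\hat\Theta|||_\infty$ are at most $C\sqrt d$. The optimality conditions give $\|\hat\Sigma-\hat\Theta^{-1}\|_\infty\le\lambda$. From the identity
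$$\hat\Theta^d-M=-\Delta(\hat\Sigma-\Sigma)\Theta-\hat\Theta(\hat\Sigma-\hat\Theta^{-1})\Delta \tag{3}$$
and from (1), we obtain, with probability at least $1-2p^{2-\tau}$,
$$\|\hat\Theta^d-M\|_\infty\le C\,\frac{d^{3/2}\log p}{n},\qquad \max_{a,b}\Big|\frac{\hat\sigma_{ab}}{\sigma_{ab}}-1\Big|\le C\sqrt{\frac{\log p}{n}}. \tag{4}$$
This computation is that of Janková and van de Geer (2015, Lemmas 1 and 2). NP start from the same two rates, in their equations (21) and (23).

## 4. Controlling the directional false discovery rate

Consider statistics $T_{ab}=\sqrt n\,\check\Theta_{ab}/\check\sigma_{ab}$, built from a symmetric estimator $\check\Theta$ and estimates $\check\sigma_{ab}=\check\sigma_{ba}>0$. Let $R(t)=\#\{a<b:|T_{ab}|\ge t\}$. For a level $q\in[0,1]$, NP's threshold is
$$t_0=\inf\{0\le t\le t_p:\ \mu(t)\le q\,(R(t)\vee1)\}, \tag{5}$$
with $t_0=\bar t$ if the set is empty. Pairs with $|T_{ab}|\ge t_0$ are selected and given the sign of $T_{ab}$. Thus
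$${\rm FDP}_{\rm dir}\le\frac{V(t_0)}{R(t_0)\vee1},\qquad V(t):=\#\{a<b:\ |T_{ab}|\ge t,\ \check\Theta_{ab}\Theta_{ab}\le0\}.$$

Besides (A2), the argument uses only
$$(\log p)^3=o(n),\qquad \|\check\Theta-M\|_\infty=o_p\Big(\frac1{\sqrt{n\log p}}\Big),\qquad \max_{a,b}\Big|\frac{\check\sigma_{ab}}{\sigma_{ab}}-1\Big|=o_p\Big(\frac1{\log p}\Big). \tag{6}$$

### 4.1 Control with the full sample

Let $Y_1,\dots,Y_p\in\mathbb R^n$ be the columns of $Y=X\Theta$. The rows of $Y$ are independent $\mathcal N(0,\Theta)$ vectors, and $M=2\Theta-Y^\top Y/n$. For $a\neq b$, define
$$Z_{ab}=\frac{Y_a^\top\big(Y_b-\Theta_{ab}Y_a/\Theta_{aa}\big)}{\|Y_a\|_2\sqrt{\Theta_{bb}}},\qquad N(t)=\#\{a<b:\ |Z_{ab}|\ge t\ \text{ and }\ |Z_{ba}|\ge t\}.$$
Requiring both inequalities lets us examine a pair from either of its endpoints. Lemma 1 shows that $N$ dominates the number of false signs after a small shift of the threshold.

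**Lemma 1** *Assume (A2) and (6). Fix $c>0$ and write $t^-=\max\{t-c/(1+\bar t),\,0\}$. With probability tending to one, $V(t)\le N(t^-)$ for all $t\in[0,\bar t]$.*

See Appendix B.1 for the proof.

All the dependence between the tests is handled by the following finite-sample bound.

**Lemma 2** *Under (A2), for every $t\ge0$,*
$$\mathbb E N(t)\le\mu(t),\qquad {\rm Var}\,N(t)\le4\Lambda^4\Big(\mu(t)+\frac{\mu(t)^2}{p}\Big).$$

See Appendix B.2 for the proof.

**Theorem 3** *In the setting of Appendix A, suppose that $d^{3/2}=o\big(\sqrt n/(\log p)^{3/2}\big)$. Apply the threshold (5) to $\hat T_{ab}=\sqrt n\,\hat\Theta^d_{ab}/\hat\sigma_{ab}$. Then, for every $\epsilon>0$,*
$$\limsup_{(n,p)\to\infty}{\rm FDR}_{\rm dir}\le q\qquad\text{and}\qquad\lim_{(n,p)\to\infty}\mathbb P({\rm FDP}_{\rm dir}\le q+\epsilon)=1. \tag{7}$$
*More generally, (7) holds for any statistics $T_{ab}$ under (A2) and (6) alone.*

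See Appendix B.3 for the proof.

Theorem 3 contains Theorem 2 of NP, which assumes in addition that $p\le n^r$ and that two sets of highly correlated pairs, $\Gamma(\gamma,c_0)$ and $\Psi(\rho)$, are small. Their condition on $\Gamma(\gamma,c_0)$ allows only $o(\sqrt p)$ partial correlations to stay away from zero. It therefore fails even for a chain graph with fixed weights.

### 4.2 Control with distributed data

Split the rows of $X$ over $K$ machines with sample sizes $n_1,\dots,n_K$, and let $n_\dagger=\min_kn_k$. Machine $k$ computes $\hat\Theta^d_k$ and $\hat\sigma_{ab,k}$ with penalty $\lambda_k\asymp\sqrt{\log(p)/n_k}$. With weights $w_{ab,k}=n_k/\hat\sigma^2_{ab,k}$, NP's aggregated estimator and statistic are
$$\tilde\Theta_{ab}=\frac{\sum_kw_{ab,k}\hat\Theta^d_{ab,k}}{\sum_kw_{ab,k}},\qquad \hat U_{ab}=\Big(\sum_kw_{ab,k}\Big)^{1/2}\tilde\Theta_{ab}.$$

**Theorem 4** *In the distributed setting of Appendix A, suppose that $d^{3/2}=o\big(\sqrt{n_\dagger}/(\log p)^{3/2}\big)$ and $K=O\big(n^{1/4}/(d\log p)\big)$. Then (7) holds when the threshold (5) is applied to $\hat U_{ab}$.*

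The proof, in Appendix B.4, only has to verify (6). This recovers Theorem 5 of NP, again without the conditions on $\Gamma(\gamma,c_0)$ and $\Psi(\rho)$ and without $p\le n^r$.

## 5. Conclusion

Bounded eigenvalues already limit the dependence between the tests enough to control the directional false discovery proportion. Sparsity and irrepresentability serve only to linearize the graphical Lasso, so Theorem 3 applies to any other estimator that satisfies (6). The argument relies on Gaussian data, and we make no claim about other distributions.

## Appendix A. Preliminary assumptions

Following Ravikumar et al. (2011), let $H=\Sigma\otimes\Sigma$, $\mathbb S=\{(a,b):\Theta_{ab}\ne0\}$, $\kappa_H=|||(H_{\mathbb{SS}})^{-1}|||_\infty$ and $\kappa_\Sigma=|||\Sigma|||_\infty$. NP make two assumptions.

- **(A1)** For some $\alpha\in(0,1]$, $\ \max_{e\notin\mathbb S}\|H_{e\mathbb S}(H_{\mathbb{SS}})^{-1}\|_1\le1-\alpha$.
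- **(A2)** For a constant $\Lambda\ge1$, all eigenvalues of $\Theta$ lie in $[1/\Lambda,\Lambda]$.

Their theorems also rest on conventions for the graphical Lasso that enter through the proofs rather than the statements. We adopt these and write them out.

- **(C1)** $1/\alpha=O(1)$ and $\kappa_H=O(1)$.
- **(C2)** The constant in $\lambda\asymp\sqrt{\log(p)/n}$ is large enough that $\lambda\ge(320/\alpha)\max_a\Sigma_{aa}\sqrt{2\log(4p^\tau)/n}$ for a fixed $\tau>2$.
- **(C3)** $d\lambda\max\{\kappa_\Sigma\kappa_H,\kappa_\Sigma^3\kappa_H^2\}\to0$.

NP impose (C1) in their Appendix B.1. There they also apply Lemmas 1 and 2 of Janková and van de Geer (2015), whose hypotheses imply (C2) and (C3). We use (A1) and (C1)–(C3) only to obtain (4). By its last assertion, Theorem 3 holds under any other conditions that give (A2) and these two rates.

In the distributed setting, (C2) and (C3) hold for $(n_k,\lambda_k)$ uniformly in $k$. The penalty constant, which NP leave unspecified, is taken such that $\min\{K,p^6\}=o(p^{\tau-2})$. Any $\tau>8$ works for every $K$, and any $\tau>2$ works for bounded $K$.

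## Appendix B. Proofs of the lemmas and theorems

### B.1 Proof of Lemma 1

Put $\ell_a=\|Y_a\|_2/\sqrt{n\Theta_{aa}}$. Applying (F1) to $Y$ gives $\max_a|\ell_a-1|=O_p(\sqrt{\log(p)/n})=o_p(1/\log p)$. We may therefore work on the event that $\ell_a^2\le2$ for all $a$. The definition of $Z_{ab}$ rearranges to
$$M_{ab}=(2-\ell_a^2)\,\Theta_{ab}-\ell_a\sqrt{\Theta_{aa}\Theta_{bb}/n}\;Z_{ab}.$$

Let $(a,b)$ be counted by $V(t)$, with $t\le\bar t$. The product of $\check\Theta_{ab}$ and $(2-\ell_a^2)\Theta_{ab}$ is non-positive, so
$$\frac{t\,\check\sigma_{ab}}{\sqrt n}\le|\check\Theta_{ab}|\le\big|\check\Theta_{ab}-(2-\ell_a^2)\Theta_{ab}\big|\le\frac{\ell_a\sigma_{ab}}{\sqrt n}|Z_{ab}|+\|\check\Theta-M\|_\infty,$$
where the last step uses (1). Hence
$$|Z_{ab}|\ge t-\bar t\,\Big|\frac{\check\sigma_{ab}}{\ell_a\sigma_{ab}}-1\Big|-\frac{\Lambda\sqrt n}{\ell_a}\|\check\Theta-M\|_\infty.$$
The two subtracted terms do not depend on $t$, and by (6) their maximum over $a\neq b$ is $o_p(1/\sqrt{\log p})$. With probability tending to one, their sum is thus at most $c/(1+\bar t)$ for all $a\ne b$. Then $|Z_{ab}|\ge t^-$, and exchanging $a$ and $b$ gives $|Z_{ba}|\ge t^-$. ∎

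### B.2 Proof of Lemma 2

Fix a node $a$. The residuals $Y_b-\Theta_{ab}Y_a/\Theta_{aa}$, $b\ne a$, form a matrix independent of $Y_a$. Its rows are independent $\mathcal N(0,\Theta^{(a)})$ vectors, where
$$\Theta^{(a)}=\Theta_{-a,-a}-\Theta_{-a,a}\Theta_{a,-a}/\Theta_{aa}=(\Sigma_{-a,-a})^{-1}.$$
Projecting on the independent unit vector $Y_a/\|Y_a\|_2$ gives
$$\big(\sqrt{\Theta_{bb}}\,Z_{ab}\big)_{b\ne a}\sim\mathcal N(0,\Theta^{(a)}). \tag{8}$$
Since $\Theta^{(a)}_{bb}\le\Theta_{bb}$, we have $\mathbb P(|Z_{ab}|\ge t)\le G(t)$. This proves the bound on the mean.

Let $N_a=\#\{b\ne a:|Z_{ab}|\ge t\}$. The eigenvalues of $\Theta^{(a)}$ lie in $[1/\Lambda,\Lambda]$, because its inverse is a principal submatrix of $\Sigma$. Apply Lemma 5 of Appendix C to the vector (8), comparing $N_a$ with the same count without its $b$-th term. This gives ${\rm Var}\,N_a\le\Lambda^2(p-1)G(t)$, and so
$$\mathbb E N_a^2\le\Lambda^2(p-1)G(t)+(p-1)^2G(t)^2.$$

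Now apply Lemma 5 to $(Y_1,\dots,Y_p)$, whose covariance is $\Theta\otimes I_n$. Removing from $N(t)$ the pairs that contain $a$ leaves a function that does not depend on $Y_a$, and lowers the count by at most $N_a$. Therefore
$${\rm Var}\,N(t)\le\Lambda^2\sum_{a=1}^p\mathbb E N_a^2\le2\Lambda^4\mu(t)+\frac{4\Lambda^2\mu(t)^2}{p}.\qquad ∎$$

### B.3 Proof of Theorem 3

By (4) and the sparsity condition, $\hat T_{ab}$ satisfies (6). It suffices to prove the general assertion.

Fix $\theta>1$. Define $0=s_0<s_1<\cdots$ by $G(s_j)=\theta^{-j}$, and let $J$ be the last index with $s_J\le t_p$. Since $p_1\theta^{-J}\ge\mu(t_p)\to\infty$, we have $J=O(\log p)$. Lemma 2, Chebyshev's inequality and a geometric sum give
$$\sum_{j=0}^J\mathbb P\big(N(s_j)>\theta\mu(s_j)\big)\le\frac{4\Lambda^4}{(\theta-1)^2}\Big(\frac{\theta}{(\theta-1)\mu(t_p)}+\frac{J+1}{p}\Big)\to0.$$
For $s_j\le t<s_{j+1}$, we have $N(t)\le N(s_j)$ and $\mu(s_j)\le\theta\mu(t)$. So, with probability tending to one,
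$$N(t)\le\theta^2\mu(t)\quad\text{for all }t\in[0,t_p].$$

Take $c=\log\theta$ in Lemma 1. The last bound in (2) gives $\mu(t^-)\le\theta\mu(t)$ on $[0,\bar t]$. In particular, $\mathbb P(N(\bar t^{\,-})\ge1)\le\theta\mu(\bar t)\to0$. By Lemma 1, with probability tending to one,
$$V(\bar t)=0\qquad\text{and}\qquad V(t)\le\theta^3\mu(t)\quad\text{for all }t\in[0,t_p]. \tag{9}$$

Suppose that (9) holds. If the set in (5) is empty, then $t_0=\bar t$ and ${\rm FDP}_{\rm dir}=0$. Otherwise, every $t$ in that set satisfies $\mu(t)\le q(R(t)\vee1)\le q(R(t_0)\vee1)$. By continuity, $\mu(t_0)\le q(R(t_0)\vee1)$, and (9) gives ${\rm FDP}_{\rm dir}\le\theta^3q$.

Since $\theta>1$ is arbitrary, the second statement in (7) follows. It implies the first because ${\rm FDP}_{\rm dir}\le1$. ∎

### B.4 Proof of Theorem 4

Put $\pi_k=n_k/n$, $D_k=\Theta-\Theta\hat\Sigma_k\Theta$ and $\omega_{ab,k}=\sigma_{ab}^2/\hat\sigma_{ab,k}^2$. Let $D=\sum_k\pi_kD_k=M-\Theta$ and $\omega_{ab}=\sum_k\pi_k\omega_{ab,k}$. Then $\hat U_{ab}$ is the statistic with $\check\Theta=\tilde\Theta$ and $\check\sigma_{ab}=\sigma_{ab}/\sqrt{\omega_{ab}}$. Define
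$$u_k=\max_{a,b}|\omega_{ab,k}-1|,\qquad v_k=\max_{a,b}\big|\omega_{ab,k}(\hat\Theta^d_{ab,k}-\Theta_{ab})-D_{ab,k}\big|,$$
and let $u=\sum_k\pi_ku_k$ and $v=\sum_k\pi_kv_k$. By the triangle inequality,
$$|\omega_{ab}-1|\le u,\qquad \omega_{ab}|\tilde\Theta_{ab}-M_{ab}|\le v+u\|D\|_\infty.$$
By (F1), $\|D\|_\infty=O_p(\sqrt{\log(p)/n})$. Thus (6), and with it the theorem, follows from
$$u\log p=o_p(1),\qquad v\sqrt{n\log p}=o_p(1). \tag{10}$$
Passing to subsequences, we consider two cases.

*Case $K\le p^6$.* By a union bound, with probability tending to one, every machine satisfies its own version of (4) and $\|D_k\|_\infty\le C\lambda_k$. Then $u_k\le C\lambda_k$ and $v_k\le Cd^{3/2}\lambda_k^2$. We have $\sum_k\pi_k\lambda_k^2\le CK\log(p)/n$. Using the Cauchy–Schwarz inequality for $u$, both quantities in (10) are at most
$$CK(d\log p)^{3/2}/\sqrt n\le C\sqrt{d\log p}\,/\,n^{1/4}.$$
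This tends to zero because $d\log p=o(n^{1/3})$.

*Case $K>p^6$.* A union bound may now fail, but $p$ is so small that crude estimates suffice. Let $x_k=p(\lambda_k+\|\hat\Sigma_k-\Sigma\|_\infty)$. The three matrices $\Sigma$, $\hat\Sigma_k$ and $\hat\Theta_k^{-1}$ are within $x_k$ of one another in spectral norm, and $\|D_k\|_\infty\le Cx_k$. We claim that
$$u_k\le C(x_k+x_k^2),\qquad v_k\le Cp\,x_k^2. \tag{11}$$

If $x_k\le1/(2\Lambda)$, the eigenvalues of $\hat\Theta_k$ lie in $[1/(2\Lambda),2\Lambda]$ and $\|\hat\Theta_k-\Theta\|_{\rm op}\le Cx_k$. Hence $u_k\le Cx_k$, and (3) gives $v_k\le Cx_k^2$.

If $x_k>1/(2\Lambda)$, then $\|\hat\Theta_k^{-1}\|_{\rm op}\le Cx_k$, so $1/\hat\sigma_{ab,k}\le Cx_k$. Optimality of $\hat\Theta_k$ among its positive multiples gives ${\rm trace}(\hat\Sigma_k\hat\Theta_k)\le p$. The positive semidefinite matrix $B=\hat\Theta_k^{1/2}\hat\Sigma_k\hat\Theta_k^{1/2}$ therefore satisfies $\|2I-B\|_{\rm op}\le p$. Since $\hat\Theta_k^d=\hat\Theta_k^{1/2}(2I-B)\hat\Theta_k^{1/2}$, we get $|\hat\Theta^d_{ab,k}|\le p\,\hat\sigma_{ab,k}$. Thus $\omega_{ab,k}\le Cx_k^2$ and $\omega_{ab,k}|\hat\Theta^d_{ab,k}|\le Cp\,x_k$, and (11) follows again.

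Summing the variances of the entries of $\hat\Sigma_k$ gives $\mathbb E x_k^2\le Cp^4/n_k$. So $y=\sum_k\pi_kx_k^2=O_p(Kp^4/n)$, while (11) gives $u\le C(\sqrt y+y)$ and $v\le Cpy$. As $p^6<K=o(n^{1/4})$, both quantities in (10) are $O_p(K^2/\sqrt n)=o_p(1)$. ∎

## Appendix C. A technical lemma and its proof

We use two textbook inequalities (Boucheron et al., 2013, Theorems 3.1 and 3.20).

- *Efron–Stein.* If $F$ is a bounded function of independent blocks and each $F_a$ is a bounded function of all blocks but the $a$-th, then ${\rm Var}\,F\le\sum_a\mathbb E(F-F_a)^2$.
- *Gaussian Poincaré.* If $W$ is Gaussian and $h$ is continuously differentiable, then ${\rm Var}\,h(W)\le\|{\rm Cov}\,W\|_{\rm op}\,\mathbb E\|\nabla h(W)\|_2^2$.

The proof below conditions on an auxiliary Gaussian vector to make the blocks independent. A similar device appears in Bauerschmidt and Bodineau (2019).

**Lemma 5** *Let $Y=(Y_1,\dots,Y_m)$ be a centered Gaussian vector, split into blocks, whose covariance has all eigenvalues in $[1/\Lambda,\Lambda]$. Let $f,f_1,\dots,f_m$ be bounded measurable functions, where $f_a$ does not depend on the $a$-th block. Then*
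$${\rm Var}\,f(Y)\le\Lambda^2\sum_{a=1}^m\mathbb E\big(f(Y)-f_a(Y)\big)^2.$$

**Proof** Denote the sum by $Q$. Write $Y=W+\xi$, where $\xi\sim\mathcal N(0,I/\Lambda)$ and $W$ is an independent Gaussian vector with $\|{\rm Cov}\,W\|_{\rm op}\le\Lambda-1/\Lambda$. Given $W$, the blocks are independent, so the Efron–Stein inequality gives $\mathbb E\,{\rm Var}(f(Y)\mid W)\le Q$.

The function $h(w)=\mathbb Ef(w+\xi)$ is smooth. Differentiating the Gaussian density, its gradient in the $a$-th block is
$$\nabla_ah(w)=\Lambda\,\mathbb E[f(w+\xi)\,\xi_a]=\Lambda\,\mathbb E[(f-f_a)(w+\xi)\,\xi_a],$$
since $\xi_a$ is centered and independent of $f_a(w+\xi)$. The coordinates of $\sqrt\Lambda\,\xi_a$ are orthonormal in $L^2$, so Bessel's inequality yields
$$\|\nabla_ah(w)\|_2^2\le\Lambda\,\mathbb E\big[(f-f_a)(w+\xi)^2\big].$$
By the Poincaré inequality, ${\rm Var}\,h(W)\le(\Lambda^2-1)Q$. The law of total variance now gives ${\rm Var}\,f(Y)\le\Lambda^2Q$. ∎
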